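\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Fix}{\mathcal{P}}
\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\fm}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Exact Density Evolution of Irregular LDPC Codes:\\ LLR Growth in the Error Floor Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the log-likelihood ratios (LLRs) of a non-saturating sum-product decoder grow under exact density evolution (DE). We allow every low-density parity-check ensemble $(\lambda,\rho)$ with bounded degrees, no nodes of degree one, and some variable nodes of degree three or more. The channel may be any binary memoryless symmetric channel whose LLR has an exponential moment and for which DE converges and is strictly stable.

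We prove that the $l$th root of the message at iteration $l$ converges almost surely. The limit does not depend on the channel. It takes finitely many values, with cumulative probabilities that are fixed points of $f(x)=1-\rho(1-\lambda(x))$. The mean LLR grows at the largest of these rates, whereas the smallest governs the linear model of a trapping set. Both can exceed the rate given by the Gaussian approximation. We also find the leading term of the messages in two cases: when $\lambda'(0)\rho'(1)<1$ and $f'>1$ at every interior fixed point, and, for the messages that grow linearly, when $\lambda'(0)\rho'(1)>1$.
\end{abstract}

\begin{IEEEkeywords}
Irregular LDPC code, sum-product algorithm, density evolution, error floor, trapping set, computation tree.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} sum-product algorithm decodes Gallager's low-density parity-check (LDPC) codes \cite{Gal} by passing log-likelihood ratios (LLRs) along the edges of a Tanner graph. At high signal-to-noise ratio (SNR), its rare failures are mostly traced to small subgraphs, which Richardson named trapping sets (TSs) \cite{Rich}. Escape from a TS is a race between the wrong messages circulating inside it and the correct messages arriving from outside. Sun \cite{Sun} described the former by a linear system and the latter by density evolution (DE). The model was refined by Schlegel and Zhang \cite{SZ} and by Butler and Siegel \cite{BSfloor}. In it, the wrong messages grow like $r^l$ in the iteration number $l$, where $r$ is a spectral radius.

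The growth of the correct messages was studied by Butler and Siegel in \cite{BS}. They considered the additive white Gaussian noise (AWGN) channel and a regular variable degree $d_{\mathrm v}\ge3$, and they used the Gaussian approximation of Chung, Richardson, and Urbanke \cite{CRU}. Their main theorem states that the mean check-node output dominates $(d_{\mathrm v}-1)^l$ at sufficiently high SNR. For an irregular ensemble with smallest variable degree $d+1$, the Gaussian approximation gives the rate $d$ \cite{CRU}. The best bound known to us for exact DE comes from the doubly exponential error estimate of Lentmaier \emph{et al.} \cite{Lent}. Combined with Jensen's inequality, their argument shows that above the threshold the mean is at least a constant times $d^l$, if $d\ge2$. This is the right order for variable-regular ensembles. As we shall see, it is not the right order in general.

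Here we find the true rates for irregular ensembles, with no Gaussian approximation and at every SNR above the threshold. All results concern the cycle-free setting of DE, under Assumptions~\ref{a-deg}--\ref{a-thr} below. Theorem~\ref{t-main} shows that each message almost surely has an exponential growth rate, and it gives the law of that rate. The law has finitely many atoms and does not depend on the channel. There can be more than one atom, so the mean LLR can be a misleading guide to the error floor. Theorem~\ref{t-sharp} gives the leading term of the messages when $\lambda'(0)\rho'(1)<1$ and a checkable condition on one polynomial holds. In that case, for irregular variable degrees, the variance is asymptotically proportional to the square of the mean. This behavior was observed in \cite{BS} on a graph with cycles, and here it occurs on a tree. Theorem~\ref{t-lin} treats $\lambda'(0)\rho'(1)>1$, where a positive fraction of the messages grow linearly, with slopes that are integer multiples of an explicit constant.

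Our analysis compares the messages with the sizes of Wiberg's deviations \cite{Wib}. The least such size is a distance in a random hierarchical graph, akin to the series-parallel graph of Hambly and Jordan \cite{HJ}. For that graph, Ding \emph{et al.} \cite{Ding} proved that the distance has a single deterministic growth rate. Khristoforov, Kleptsyn, and Triestino \cite{KKT} proved convergence in law for deterministic hierarchical graphs with random multipliers having a positive continuous density. They use a cut-off, as we do, and they record the submultiplicativity of the mean, which they attribute to Curien. Neither result covers our recursion. Its splitting into several rates resembles the stacked fronts of Fife and McLeod \cite{FM}. Other borrowed ideas are credited where they are used.

\section{Preliminaries}

\begin{ass}\label{a-deg}
The edge-perspective degree distributions $\lambda(x)=\sum_{i\ge2}\lambda_ix^{i-1}$ and $\rho(x)=\sum_{j\ge2}\rho_jx^{j-1}$ are polynomials. The smallest and largest variable degrees are $d+1$ and $D+1$, with $D\ge2$. The largest check degree is $K+1$.
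\end{ass}

Define
\[
f(x)=1-\rho(1-\lambda(x)),\qquad \beta=f'(0)=\lambda_2\rho'(1).
\]
The polynomial $f$ is strictly increasing on $[0,1]$ and has degree $KD\ge2$. Hence the set $\Fix$ of its fixed points in $[0,1]$ is finite. It contains $0$ and $1$.

The \emph{computation tree} is rooted at a check node. Independently, each check node has $j-1$ variable children with probability $\rho_j$, and each variable node has $i-1$ check children with probability $\lambda_i$. A check node is at \emph{level} $k$ if $k$ variable nodes separate it from the root. Each variable node $v$ carries an independent copy $L_v$ of the channel LLR $L$, conditioned on the all-zero codeword.

\begin{ass}\label{a-ch}
The channel is binary, memoryless, and symmetric, and $\E\,\ee^{t|L|}<\infty$ for some $t>0$.
\end{ass}

The message sent by check node $w$ toward the root is $X_0(w)=0$ initially, and thereafter
\[
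\tanh\frac{X_{l+1}(w)}2=\prod_{v}\tanh\frac{L_v+\sum_{w'}X_l(w')}2 ,
\]
where $v$ runs over the children of $w$ and $w'$ over those of $v$. We omit the argument at the root. The law of $X_l$ is the one computed by exact DE \cite{RU}, and we put $m_l=\E X_l$.

\begin{ass}\label{a-thr}
DE converges and is strictly stable. That is, $\Prb(X_l\le0)\to0$ and $\beta\,\E\,\ee^{-L/2}<1$.
\end{ass}

Convergence implies $\beta\,\E\,\ee^{-L/2}\le1$ \cite{RSU}. So on the AWGN channel, Assumptions~\ref{a-ch} and~\ref{a-thr} hold at every SNR strictly above the threshold. Both $L$ and $X_l$ have the symmetry $\E g(-X)=\E[\ee^{-X}g(X)]$ \cite{RSU}. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{e-bhat}
\E\,\ee^{-X_l/2}\le2\sqrt{\Prb(X_l\le0)}\to0 .
\end{equation}

A \emph{$k$-deviation} $\tau$ is a subtree that starts at the root and ends at level $k$. It contains exactly one child of each of its check nodes above level $k$, and every child of each of its variable nodes. Let $\partial\tau$ be its set of level-$k$ check nodes, or \emph{leaves}, and let $\tau^\circ$ be its set of variable nodes. For weights $Z=(Z_w)$ on level $k$, define
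\[
M_k(Z)=\min_\tau\sum_{w\in\partial\tau}Z_w,\qquad W_k=\min_\tau|\partial\tau| .
\]
Let $W_l(w)$ be the corresponding quantity for the subtree below $w$. Then $W_0=1$ and
\begin{equation}\label{e-W}
W_{l+k}=M_k(W_l(\cdot)),\qquad dW_l\le W_{l+1}\le DW_l .
\end{equation}
Weights on level $k$ will always be i.i.d.\ and independent of the tree above that level, as $W_l(w)$ and $X_l(w)$ are. If the level-one nodes are marked independently with probability $x$, then $f(x)$ is the probability that some $1$-deviation has all its leaves marked.

A check node with inputs $x_j$ has an output $x$ satisfying
\begin{equation}\label{e-check}
|x|\le\min_j|x_j|,\qquad \ee^{-tx}\le\sum_j\ee^{-tx_j}\quad(0<t\le1).
\end{equation}
For two inputs, the second bound follows from the identity $\ee^{-x}=(\ee^{-x_1}+\ee^{-x_2})/(1+\ee^{-x_1-x_2})$. The general case follows by induction. In particular, $x\ge\min_jx_j-\ln K$. Putting $N_v=|L_v|+\ln K$ and iterating, we obtain
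\begin{align}
\ee^{-X_{l+k}/2}&\le\sum_\tau\exp\Big(-\frac12\sum_{\tau^\circ}L_v-\frac12\sum_{\partial\tau}X_l(w)\Big),\label{e-soft}\\
X_{l+k}&\ge\min_\tau\Big(\sum_{\partial\tau}X_l(w)-\sum_{\tau^\circ}N_v\Big),\label{e-low}\\
|X_{l+k}|&\le\min_\tau\Big(\sum_{\partial\tau}|X_l(w)|+\sum_{\tau^\circ}N_v\Big),\label{e-up}
\end{align}
where $\tau$ runs over the $k$-deviations.

\section{Analysis of the Growth Rates Using Exact DE}

We first reduce the problem to the study of $W_l$. The tool is a union bound over deviations, of the kind used in \cite{Wib,Lent,ADS}.

\begin{lem}\label{l-union}
Let $Z_w\in(-\infty,\infty]$ be weights on level $k$. Let $Y_v$ be i.i.d.\ weights on the variable nodes above level $k$, independent of that part of the tree and of the $Z_w$. Suppose that
\[
\E\,\ee^{-Z}\le b\le\tfrac12,\quad \E\,\ee^{Y}\le h,\quad \kappa=h\rho'(1)\lambda(b)/b<1 .
\]
Put $\Sigma_k=\sum_\tau\exp(\sum_{\tau^\circ}Y_v-\sum_{\partial\tau}Z_w)$ and $R_k=\max\{0,\ln\Sigma_k\}$. Then
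\[
\sum_{\tau^\circ}Y_v\le\sum_{\partial\tau}Z_w+R_k\quad\text{for every }\tau,
\]
and each of $\E\Sigma_k$, $\E R_k$, and $\Prb(R_k>0)$ is at most $b\kappa^k$. If such weights are given for every $k$, then almost surely (a.s.) $R_k=0$ for all large $k$.
\end{lem}
\begin{IEEEproof}
Splitting at the root gives $\E\Sigma_{k+1}\le h\rho'(1)\lambda(\E\Sigma_k)$. Since $\lambda(x)/x$ is nondecreasing and $\E\Sigma_0\le b$, induction gives $\E\Sigma_k\le b\kappa^k$. The rest follows from $R_k\le\Sigma_k$, Markov's inequality, and the Borel--Cantelli lemma.
\end{IEEEproof}

\begin{lem}\label{l-comp}
There are constants $c_1,c_2>0$ such that, a.s.\ for all large $l$,
\[
c_1W_l\le X_l\le l^3W_l,\qquad c_1\E W_l\le m_l\le c_2\,l\,\E W_l .
\]
\end{lem}
\begin{IEEEproof}
Let $h=\E\,\ee^{-L/2}$. By strict stability, $\kappa<1$ for small $b$. By \eqref{e-bhat}, there is an $n$ with $\E\,\ee^{1-X_n/2}\le b$. Apply Lemma~\ref{l-union} with $Y=-L/2$ and $Z=X_n/2-1$. Then \eqref{e-soft} gives $\ee^{W_k-X_{n+k}/2}\le\Sigma_k$, so $X_{n+k}\ge2(W_k-R_k)$. Both lower bounds follow, because $W_k\ge D^{-n}W_{n+k}$.

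An $l$-deviation with $W_l$ leaves has at most $lW_l$ variable nodes. By \eqref{e-up}, the mean of $|X_l|$ given the tree is therefore at most $lW_l\,\E N$. This bounds $m_l$. It also gives $\Prb(|X_l|>l^3W_l)\le\E N/l^2$, which is summable.
\end{IEEEproof}

Let $F_l(s)=\Prb(W_l\le s)$. For $0<u<1$, define the quantile $q_l(u)=\min\{s:F_l(s)\ge u\}$. Quantiles can drift apart only across a fixed point of $f$.

\begin{lem}\label{l-quant}
If $0<u<u'<1$ and $|f(x)-x|\ge\eta>0$ on $[u,u']$, then $q_l(u')\le D^{\lceil1/\eta\rceil}q_l(u)$ for all $l$.
\end{lem}
\begin{IEEEproof}
A sum of at most $D$ positive terms lies between its largest term and $D$ times that term. Together with \eqref{e-W}, this gives
\begin{equation}\label{e-cdf}
\begin{split}
f(F_l(s))&\le F_{l+1}(Ds)\le F_l(Ds),\\
F_l(s)&\le F_{l+1}(Ds)\le f(F_l(Ds)).
\end{split}
\end{equation}
Thus $q_l(x)$ and $q_l(f(x))$ differ by a factor of at most $D$. Within $\lceil1/\eta\rceil$ steps, the iterates of $f$ carry one endpoint of $[u,u']$ to or past the other.
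\end{IEEEproof}

We now define the candidate rates. For a random variable $Z\in[0,\infty]$, let $T^kZ$ have the law of $M_k$ applied to independent copies of $Z$. Thus $T^k$ is the $k$th iterate of $T=T^1$. Put $\fm Z=\E[Z;Z<\infty]$. For $p'<p$ in $\Fix$, say that $Z$ has \emph{type} $(p',p)$ if $\Prb(Z=0)=p'$ and $\Prb(Z<\infty)=p$. The map $T$ applies $f$ to both probabilities, so it preserves the type.

The map $T$ commutes with scaling and preserves the stochastic order $\lst$. We also need the weaker concave order, used for passage times by van den Berg and Kesten \cite{BK}:
\[
Z\preceq Z'\iff\E(t-Z)_+\ge\E(t-Z')_+\ \text{ for all real }t.
\]
As a function of a single weight $z$, the quantity $(t-M_1)_+$ is either constant or of the form $c+(t'-z)_+$. Replacing one weight at a time shows that $T$ preserves $\preceq$. If $Z\preceq Z'$ and the types agree, then letting $t\to\infty$ gives $\fm Z\le\fm{Z'}$.

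Let $\xi_{p',p}$ take the values $0,1,\infty$ with probabilities $p'$, $p-p'$, $1-p$, and put
\[
a_k(p',p)=\fm{T^k\xi_{p',p}}/(p-p')\in[1,D^k].
\]
Jensen's inequality gives $T^k\xi_{p',p}\preceq a_k(p',p)\,\xi_{p',p}$. Hence $a_k(p',p)$ is submultiplicative in $k$, and we may define
\[
\gamma(p',p)=\lim_ka_k(p',p)^{1/k}=\inf_ka_k(p',p)^{1/k}.
\]
We abbreviate $\gamma_p=\gamma(0,p)\in[d,D]$ and $\gamma=\gamma_1$. Thus $\gamma_p$ is the growth rate of the mean size of the smallest deviation when each leaf is usable with probability $p$, given that a usable deviation exists. In particular,
\begin{equation}\label{e-gamma}
(\E W_l)^{1/l}\to\gamma,\qquad \E W_l\ge\gamma^l .
\end{equation}

\begin{lem}\label{l-glue}
If $0<p'<p$ lie in $\Fix$, then $\gamma_p\le\max\{\gamma_{p'},\gamma(p',p)\}$.
\end{lem}
\begin{IEEEproof}
Let $\theta$ exceed the maximum. Choose $k$ such that $a_k(0,p')$ and $a_k(p',p)$ are both less than $\theta^k$. Let $\xi=\xi_{p',p}$, and obtain $\zeta$ from $\xi$ by replacing the value $0$ with $\delta\in(0,1)$.

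The event $M_k(\xi)=0$ has probability $p'$. On it, using only the leaves of weight $\delta$ shows that $M_k(\zeta)$ has conditional mean at most $\delta a_k(0,p')\le\delta\theta^k$. The event $0<M_k(\xi)<\infty$ has probability $p-p'$. On it, the conditional mean is at most $a_k(p',p)+\delta D^k$, which is at most $\theta^k$ for small $\delta$.

Jensen's inequality now gives $T^k\zeta\preceq\theta^k\zeta$, so $\fm{T^{jk}\zeta}\le\theta^{jk}$ for all $j$. Since $\delta\xi_{0,p}\lst\zeta$, we conclude that $\gamma_p\le\theta$.
\end{IEEEproof}

The next lemma makes no assumption on the tails of $Z$ or on the stability of $p'$ and $p$. This is what allows us to treat all ensembles.

\begin{lem}\label{l-super}
If $Z$ has type $(p',p)$ and $TZ\lst\theta Z$ with $\theta>1$, then $\gamma(p',p)\le\theta$.
\end{lem}
\begin{IEEEproof}
Fix $\theta_2>\theta_1>\theta$. We move the finite nonzero values of $Z$ away from $\infty$, and then away from $0$.

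\emph{Large values.} Obtain $Z_1$ from $Z$ by replacing every finite value above $A$ with $A$. We claim that, for large $A$,
\begin{equation}\label{e-cap}
TZ_1\preceq\theta_1Z_1 .
\end{equation}
For $t\le\theta_1A$, the defining inequality follows from $TZ_1\lst\theta_1Z$ and $(t-\theta_1Z)_+=(t-\theta_1Z_1)_+$. For $t>\theta_1A$, we have $\E(t-\theta_1Z_1)_+=tp-\theta_1\fm{Z_1}$ and $\E(t-TZ_1)_+\ge tp-\fm{TZ_1}$. So it suffices to show that $\fm{TZ_1}\le\theta_1\fm{Z_1}$.

Put $c=\min\{1,(\theta-1)/D\}$ and $G=\Prb(cA<Z<\infty)$. If a sum of at most $D$ terms from $[0,A]$ exceeds $\theta A$, then two of the terms exceed $cA$. Thus $\Prb(\theta A<TZ_1<\infty)\le KD^2G^2$. Finite values of $TZ_1$ are at most $DA$, and $TZ_1\lst\theta Z$, so
\begin{align*}
\fm{TZ_1}&\le\E[\min\{TZ_1,\theta A\};TZ_1<\infty]+KD^3AG^2\\
&\le\theta\fm{Z_1}+KD^3AG^2 .
\end{align*}
Since $\fm{Z_1}\ge cAG$ and $G\to0$ as $A\to\infty$, this proves \eqref{e-cap}.

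\emph{Small values, when $p'=0$ and $d\ge2$.} Here $\beta=0$ and $Z_1>0$. Lemma~\ref{l-union} applies with $Y=0$, a small $b$, and the weights $tZ_1-1$ for a large $t$. It gives $|\partial\tau|\le t\sum_{\partial\tau}Z_1+R_k$ for all $\tau$. By \eqref{e-cap},
\[
\fm{T^k\xi_{0,p}}\le t\fm{T^kZ_1}+1\le tA\theta_1^k+1 .
\]
Thus $\gamma(0,p)\le\theta_1$.

\emph{Small values, when $p'>0$ or $d=1$.} Let $M=M_1(Z_1)$, and let $n\le D$ count the nonzero leaves of a minimizing deviation. With $g(s)=\Prb(0<Z_1\le s)$ and $0^0=1$, we have
\begin{align*}
\Prb(0<M\le s,\ n\ge2)&\le KD^2g(s)^2,\\
\Prb(0<M\le s)&\ge\lambda_{d+1}(p')^{d-1}(1-p')^{KD}g(s).
\end{align*}
For the second bound, let the first variable node have one leaf in $(0,s]$ and $d-1$ zero leaves, and let all other leaves be nonzero. Since $g(s)\to0$ as $s\to0$, there is an $s_0>0$ such that
\begin{equation}\label{e-one}
\E[n;0<M\le s]\le\theta_1\Prb(0<M\le s)\quad(s\le s_0).
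\end{equation}
Put $s_1=s_0/(2\theta_2)$. There is an $\eta>0$ such that
\begin{equation}\label{e-eta}
\E[Z_1;0<Z_1\le s]\ge\eta\,g(s)\quad(s\ge s_1).
\end{equation}
Indeed, take $\eta=\E[Z_1\mid0<Z_1\le s_1]$, or $\eta=s_1$ if $g(s_1)=0$. Choose $0<\delta\le\min\{s_1,(\theta_2-\theta_1)\eta/D\}$ and set $Z_2=Z_1+\delta\ind\{Z_1>0\}$. Then $M_1(Z_2)\le M+\delta n$.

We claim that $TZ_2\preceq\theta_2Z_2$. All the variables involved have the same atom at zero, so the order can be tested with $\Psi_Z(t)=\E[(t-Z)_+;Z>0]$. For $t\le s_0$, \eqref{e-one} and \eqref{e-cap} give
\begin{align*}
\Psi_{TZ_2}(t)&\ge\E[t-M-\delta n;\ 0<M\le t-\theta_1\delta]\\
&\ge\Psi_M(t-\theta_1\delta)\ge\Psi_{\theta_1Z_1}(t-\theta_1\delta)\\
&=\Psi_{\theta_1Z_2}(t)\ge\Psi_{\theta_2Z_2}(t).
\end{align*}
For $t>s_0$, let $H=\{0<Z_1\le t/\theta_2-\delta\}$. Then \eqref{e-cap} and \eqref{e-eta} give
\begin{align*}
\Psi_{TZ_2}(t)&\ge\Psi_M(t-D\delta)\ge\E[t-D\delta-\theta_1Z_1;H]\\
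&\ge\E[t-\theta_2Z_1;H]\ge\Psi_{\theta_2Z_2}(t).
\end{align*}
This proves the claim. Since $\delta\xi_{p',p}\lst Z_2$, we obtain $\delta\fm{T^k\xi_{p',p}}\le\theta_2^k(A+\delta)$, and so $\gamma(p',p)\le\theta_2$.

In either case, let $\theta_2$ decrease to $\theta$.
\end{IEEEproof}

To produce a $Z$ for Lemma~\ref{l-super}, we take a minimum along an orbit. This is a standard device for monotone homogeneous maps \cite{GG}.

\begin{lem}\label{l-rate}
For every $u\in(0,1)\setminus\Fix$,
\[
\lim_lq_l(u)^{1/l}=\min\{\gamma_p:p\in\Fix,\ p>u\}.
\]
\end{lem}
\begin{IEEEproof}
For $p>u$ in $\Fix$, we have $W_l\lst T^l\xi_{0,p}$. Markov's inequality gives $q_l(u)\le p\,a_l(0,p)/(p-u)$, which proves the upper bound.

For the lower bound, let $\theta>\liminf q_l(u)^{1/l}$, so that $\theta>1$. We show that $\gamma_p\le\theta$ for some $p>u$, by induction on the number of fixed points below $u$. Define
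\[
\epsilon_n=\min_{0\le l\le n}\theta^{-l}q_l(u),\qquad
\Phi_n(s)=\max_{0\le l\le n}F_l(\epsilon_n\theta^ls).
\]
Then $\epsilon_n\to0$. Moreover, $\Phi_n$ is the distribution function of a variable $Z^{(n)}$, and $\Phi_n(s)<u\le\Phi_n(1)$ for $s<1$. For $l\le n$ we have $Z^{(n)}\lst W_l/(\epsilon_n\theta^l)$, and hence
\[
\Prb(TZ^{(n)}\le\theta s)\ge F_{l+1}(\epsilon_n\theta^{l+1}s).
\]
When $s<1/\epsilon_n$, the term $l=0$ of $\Phi_n(s)$ vanishes. For those $s$, therefore, $\Prb(TZ^{(n)}\le\theta s)\ge\Phi_n(s)$. In addition, \eqref{e-cdf} gives $f(\Phi_n(s))\le\Phi_n(Ds)$.

Take a subsequential limit in law $Z$ on the compact space $[0,\infty]$, with distribution function $\Phi$. Sums and minima are continuous on this space. Consequently,
\[
TZ\lst\theta Z,\qquad f(\Phi(s))\le\Phi(Ds).
\]
Let $p_0=\Prb(Z=0)$ and $p=\Prb(Z<\infty)$, so that $p_0\le u\le p$. For $x\in\{p_0,p\}$, the first relation gives $f(x)\ge x$ and the second gives $f(x)\le x$. So both are fixed points, and $p_0<u<p$.

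Let $p'\ge p_0$ be the largest fixed point below $u$, and let $Z'$ have distribution function $\max\{p',\Phi(s)\}$ for $0\le s<\infty$. Then $Z'$ has type $(p',p)$ and $Z'\lst Z$. It follows that $\Prb(TZ'\le\theta s)\ge\max\{p',\Phi(s)\}$, that is, $TZ'\lst\theta Z'$. Lemma~\ref{l-super} gives $\gamma(p',p)\le\theta$.

If $p'=0$, we are done. Otherwise, apply the induction hypothesis to a level $u'$ slightly below $p'$. This is allowed because $q_l(u')\le q_l(u)$. It yields a fixed point $p''\ge p'$ with $\gamma_{p''}\le\theta$. If $p''>p'$, then $p''>u$ and we are done. If $p''=p'$, then Lemma~\ref{l-glue} gives $\gamma_p\le\theta$.
\end{IEEEproof}

\begin{thm}\label{t-main}
Under Assumptions~\ref{a-deg}--\ref{a-thr}, almost surely $X_l$ is eventually positive and the limit
\[
\Gamma=\lim_lX_l^{1/l}=\lim_lW_l^{1/l}
\]
exists. It is a function of the tree alone and takes finitely many values. For every $\theta$,
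\begin{equation}\label{e-law}
\Prb(\Gamma\le\theta)=\max\{p\in\Fix:\ p=0\text{ or }\gamma_p\le\theta\}.
\end{equation}
The largest value of $\Gamma$ is $\gamma$. The mean satisfies $m_l^{1/l}\to\gamma$, and $m_l\ge c\gamma^l$ for some $c>0$ and all large $l$.
\end{thm}
\begin{IEEEproof}
The claims on $m_l$ follow from Lemma~\ref{l-comp} and \eqref{e-gamma}. By the same lemma, it suffices to prove the others for $W_l$.

The variable $W_l$ has the law of $q_l(U)$, with $U$ uniform on $(0,1)$. By Lemma~\ref{l-rate}, $W_l^{1/l}$ converges in law, and the limit is given by \eqref{e-law}. Its largest value arises when $U$ exceeds every fixed point other than $1$, and that value is $\gamma_1$.

It remains to prove a.s.\ convergence. Put $n=KD$. Every root of $f(x)-x$ has multiplicity at most $n$, so $|f(x)-x|\ge c'\operatorname{dist}(x,\Fix)^n$ on $[0,1]$ for some $c'>0$. Suppose that $\operatorname{dist}(u,\Fix)\ge l^{-1/(2n)}$, and let $\bar u$ be the midpoint of the component of $(0,1)\setminus\Fix$ containing $u$. Lemma~\ref{l-quant} gives $|\ln q_l(u)-\ln q_l(\bar u)|=O(\sqrt l)$, uniformly in $u$.

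Let $\mathcal G$ be the finite set of limits of $l^{-1}\ln q_l(\bar u)$ over the midpoints $\bar u$. For each $\epsilon>0$, we have shown that
\[
\Prb\big(\operatorname{dist}(l^{-1}\ln W_l,\mathcal G)>\epsilon\big)=O(l^{-1/(2n)}).
\]
This is summable along $l_i=i^{4n}$, so the distance tends to zero a.s.\ along that sequence. By \eqref{e-W} and $l_{i+1}/l_i\to1$, the oscillation of $l^{-1}\ln W_l$ over $[l_i,l_{i+1}]$ tends to zero. Hence $l^{-1}\ln W_l$ converges a.s.\ to a point of $\mathcal G$.
\end{IEEEproof}

For a variable-regular ensemble, $\gamma=d_{\mathrm v}-1$. The bound $m_l\ge c\gamma^l$ is then the conclusion of the main theorem of \cite{BS}, for exact DE and with no further condition on the SNR. In general, the rate $d$ need not occur at all.

\begin{cor}\label{c-core}
Under Assumptions~\ref{a-deg}--\ref{a-thr}, let $d\ge2$, and let $x^*$ be the largest root in $[0,1]$ of $x=1-\rho(1-\lambda_{d+1}x^d)$. Then $\Prb(\Gamma=d)\ge x^*$. If $x^*=0$, then $\Gamma>d$ a.s.
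\end{cor}
\begin{IEEEproof}
The events $\{W_n=d^n\}$ decrease. Their probabilities satisfy $x_0=1$ and $x_{n+1}=1-\rho(1-\lambda_{d+1}x_n^d)$, so $x_n\to x^*$. This proves the first claim. If $x^*=0$, then Lemma~\ref{l-union} applies with $Y=0$ and $Z=t(W_n-d^n)-1$ for large $n$ and $t$, because $\E\,\ee^{-Z}\le\ee(x_n+\ee^{-t})$. Thus a.s.\ $W_{n+k}\ge(d^n+1/t)W_k$ for all large $k$, and $\Gamma^n\ge d^n+1/t$.
\end{IEEEproof}

\begin{exmp}\label{x-34}
Let $\rho(x)=x^5$ and $\lambda(x)=\alpha x^2+(1-\alpha)x^3$ with $0<\alpha<1$. The Gaussian approximation gives the rate $2$. By Corollary~\ref{c-core}, $\Gamma>2$ a.s.\ exactly when $\alpha$ is below $0.4294\ldots$, the erasure threshold of the $(3,6)$-regular ensemble. For $\alpha=0.01$, we have $0.04<\Prb(W_1=2)<0.05$. Lemma~\ref{l-union} then applies with $Y=0$, $h=1$, $Z=3(W_1-2.5)$, and $b=0.44$, for which $\kappa<0.99$. Hence $2.5\le\Gamma\le\E W_1<2.96$ a.s.
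\end{exmp}

\begin{exmp}\label{x-two}
Let $\rho(x)=x^5$ and $\lambda(x)=\frac34x^2+\frac14x^D$. Here $x^*>0.99$. Fix any $\theta>2$ and put $y=4^{-5}/2$. Choose $D$ so large that a binomial variable $J$ with parameters $D$ and $y$ satisfies $(\Prb(J\ge\theta)/4)^5\ge y$. Requiring all five children of the root to have degree $D+1$ shows, by induction, that $\Prb(W_l\ge\theta^l)\ge y$ for all $l$. So the mean LLR grows at rate at least $\theta$, although more than $99\%$ of the messages have rate $2$.
\end{exmp}

We now return to the linear model of a TS \cite{Sun,SZ,BSfloor}:
\[
\mathbf x_0=\mathbf B\mathbf L,\qquad
\mathbf x_l=g_l\mathbf A\mathbf x_{l-1}+\mathbf B\mathbf L+\mathbf B_{\mathrm{ex}}\mathbf X_l .
\]
The three matrices are nonzero $(0,1)$-matrices. We take $\mathbf A$ irreducible, with spectral radius $r\ge1$ and positive left eigenvector $\mathbf y$. The gains $g_l\in(0,1]$ tend to $1$. The entries of $\mathbf L$ are copies of $L$, and those of $(\mathbf X_l)$ are copies of the process $(X_l)$, all independent. We call the TS \emph{corrected} if $\mathbf y^T\mathbf x_l>0$ for all large $l$.

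\begin{cor}\label{c-ts}
Consider the AWGN channel above the threshold, under Assumption~\ref{a-deg}, and let $\gamma_{\min}=\min_p\gamma_p$. In the linear model, the TS is corrected a.s.\ if $r<\gamma_{\min}$. It is left uncorrected with positive probability if $r>\gamma_{\min}$.
\end{cor}
\begin{IEEEproof}
Put $\pi_l=r^lg_1\cdots g_l$, so that $\pi_l^{1/l}\to r$. Then
\[
\mathbf y^T\mathbf x_l/\pi_l=\sum_{i=0}^l\pi_i^{-1}\big(\mathbf y^T\mathbf B\mathbf L+\mathbf y^T\mathbf B_{\mathrm{ex}}\mathbf X_i\big).
\]
If $r<\gamma_{\min}$, the summands tend to $+\infty$ a.s.\ by Theorem~\ref{t-main}. If $r>\gamma_{\min}$, then with positive probability every entry of $(\mathbf X_l)$ has rate less than $r$, and the series converges. Given such extrinsic inputs, its sum is a nondegenerate Gaussian variable, which is negative with positive probability.
\end{IEEEproof}

In Example~\ref{x-two}, therefore, the model can fail for any $2<r<\theta$, even though the mean extrinsic LLR outgrows $r^l$.

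\section{Analysis of Ensembles with a Single Scale}

We next sharpen Theorem~\ref{t-main} under one more hypothesis, which is used only in this section.

\begin{ass}\label{a-one}
We have $\beta<1$. In addition, either $d=D$, or $f'(p)>1$ for every $p\in\Fix\cap(0,1)$.
\end{ass}

Since $\beta<1$, we can fix $b\in(0,\frac12]$ and $h>1$ for which $\kappa<1$ in Lemma~\ref{l-union}. Taking $Y=\ln h$ and $Z=\ln(1/b)$ in that lemma shows that $W_k\to\infty$ a.s., because $|\tau^\circ|\ge k$. Put $u_0=b/6$ and $t_0=\ln(1/u_0)$. Suppose that $Z\ge0$ and $\Prb(Z<1)\le u_0$. Then $\E\,\ee^{1-t_0Z}\le2\ee u_0\le b$, and the lemma gives
\begin{equation}\label{e-most}
t_0M_k(Z)\ge W_k-R_k .
\end{equation}

\begin{lem}\label{l-tight}
We have $\gamma>1$. Moreover, $\inf_lq_l(u)/\gamma^l>0$ for every $u\in(0,1)$, and $\sup_l\E\exp(tW_l/\gamma^l)<\infty$ for every $t>0$.
\end{lem}
\begin{IEEEproof}
If $d=D$, then $W_l=d^l$ and there is nothing to prove. Otherwise, put $s_l=q_l(u_0)$.

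\emph{Growth of $s_l$.} By \eqref{e-most},
\begin{equation}\label{e-supm}
t_0W_{l+k}\ge s_l(W_k-R_k).
\end{equation}
Choose $k_0$ with $\Prb(W_{k_0}<2t_0)+\kappa^{k_0}<u_0$. Then $s_{l+k_0}\ge2s_l$ for all $l$. With $\theta=2^{1/k_0}$, it follows that
\begin{equation}\label{e-geom}
s_{l+k}\ge\theta^ks_l/2\quad\text{for all }l,k .
\end{equation}
Taking means in \eqref{e-supm} gives $\E W_{l+k}\ge s_l\E W_k/(2t_0)$. Iterating this bound and using \eqref{e-gamma}, we get $s_l\le2t_0\gamma^l$. In particular, $\gamma\ge\theta>1$.

\emph{Other quantiles.} We show that each $q_l(u)$ lies between constant multiples of $s_l$. Since $f(x)\le\rho'(1)\lambda(x)<x$ on $(0,b]$, the level $u_0$ lies in the first component of $(0,1)\setminus\Fix$. By Lemma~\ref{l-quant}, it suffices to carry the upper bound across each interior fixed point $p$.

For $u\le u'$, define
\[
g(u,u')=1-\rho\big(1-\lambda(u)-\lambda'(u)(u'-u)\big).
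\]
Represent the level-one weights $W_l(w)$ as $q_l(U_w)$, with $U_w$ uniform. Then $g(u,u')$ is the probability that some $1$-deviation has all its $U_w\le u'$, with at most one exceeding $u$. We have $g(p,p)=p$, and the derivative in $u'$ at that point is $f'(p)>1$. So there are $u<p<u'$ with $g(u,u')\ge u'$. For these levels,
\[
q_{l+1}(u')\le q_l(u')+Dq_l(u).
\]
If $q_l(u)=O(s_l)$, then summing and using \eqref{e-geom} gives $q_l(u')=O(s_l)$, as required.

\emph{Moments.} The variable $W_{l+1}$ is stochastically at most a sum of $D$ independent copies of $W_l$. For $n\ge2$, therefore,
\begin{equation}\label{e-mom}
\E W_{l+1}^n\le D\,\E W_l^n+\sum\binom n{n_1,\dots,n_D}\prod_i\E W_l^{n_i},
\end{equation}
where the sum is over $n_1+\dots+n_D=n$ with all $n_i<n$. Hence $\|W_{l+1}\|_n\le D^{1/n}\|W_l\|_n+D\|W_l\|_{n-1}$. H\"older's inequality gives
\[
\|W_l\|_{n-1}\le q_l(1-\epsilon)+\epsilon^{1/(n(n-1))}\|W_l\|_n .
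\]
For any large $n$ and then small $\epsilon$, we obtain $\|W_{l+1}\|_n\le\theta'\|W_l\|_n+O(s_l)$ with $\theta'<\theta$. By \eqref{e-geom}, $\|W_l\|_n=O(s_l)$. Thus $\gamma^l\le\E W_l=O(s_l)$, which proves the claim on quantiles.

It also follows that $\mu_n=\sup_l\E(W_l/\gamma^l)^n/n!$ is finite for every $n$. By \eqref{e-gamma} and Jensen's inequality, the term $l=0$ can be dropped from this supremum. So \eqref{e-mom} gives $(\gamma^n-D)\mu_n\le\sum\prod_i\mu_{n_i}$. The sum has at most $(n+1)^D$ terms, and $(n+1)^D\le\gamma^n-D$ for large $n$. By induction, $\mu_n\le A^n$ for some $A$.

Thus $\psi(t)=\sup_l\E\exp(tW_l/\gamma^l)$ is finite for small $t$. The domination by $D$ copies gives $\psi(\gamma t)\le\psi(t)^D$, so $\psi(t)$ is finite for all $t$.
\end{IEEEproof}

The next lemma is proved by resampling, in the spirit of \cite{BK}.

\begin{lem}\label{l-res}
Let $(U_w,V_w)$ be i.i.d.\ pairs of positive weights with $U\le cV$. Suppose that $\Prb(V<\epsilon)\le u_0$ and $\delta=\Prb(U<cV,\ V\le\epsilon)>0$. Then $\Prb(M_k(U)=cM_k(V))\to0$.
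\end{lem}
\begin{IEEEproof}
Call $w$ \emph{slack} if $U_w<cV_w$. Condition on the tree down to level $k$, order its deviations, and let $\tau$ be the first one attaining $M_k(V)$. Let $E$ be the event that $\tau$ has no slack leaf. The equality $M_k(U)=cM_k(V)$ implies $E$.

Let $E_w=E\cap\{w\in\partial\tau,\ V_w\ge\epsilon\}$, and let $E'_w$ be the event that $w$ is the only slack leaf of $\tau$. Resample the pair at $w$. Suppose that $E_w$ held and that the new pair is slack with $V_w\le\epsilon$. Then every deviation through $w$ loses the same nonnegative amount of $V$-weight, and the others are unchanged. So $\tau$ is unchanged, and $E'_w$ now holds. Hence $\Prb(E'_w)\ge\delta\,\Prb(E_w)$.

The events $E'_w$ are disjoint. Summing over $w$ and removing the conditioning gives $\delta\,\E[J_k;E]\le1$, where $J_k$ counts the leaves of $\tau$ with $V_w\ge\epsilon$. By \eqref{e-most} with $Z=\ind\{V\ge\epsilon\}$, we have $J_k\to\infty$ in probability. Therefore $\Prb(E)\to0$.
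\end{IEEEproof}

Consider a family $P_l(w)$ computed by one common rule from the subtree below $w$ and the variables attached to it. Call it \emph{admissible} if it satisfies \eqref{e-low} and \eqref{e-up} in place of $X$, and
\begin{gather*}
\limsup_l\E\exp(t|P_l|/\gamma^l)<\infty\quad\text{for all }t>0,\\
\lim_{\epsilon\to0}\limsup_l\Prb(P_l\le\epsilon\gamma^l)=0 .
\end{gather*}
By Lemma~\ref{l-tight}, $(W_l)$ and $(W_{l+1})$ are admissible. So is $(X_l)$. Its lower tail is controlled by Lemma~\ref{l-comp}. For its moments, choose $s>0$ with $\E\,\ee^{sN}\le h$, and apply Lemma~\ref{l-union} with $Y=sN$ and $Z=\ln(1/b)$. Then \eqref{e-up} gives $s|X_l|\le W_l\ln(1/b)+R_l$, where $\E\,\ee^{R_l}\le2$.

\begin{lem}\label{l-ratio}
Let $(P_l)$ and $(Q_l)$ be admissible, with $Q_l>0$. If $\gamma>d$, or if $Q_l=W_l$, then $P_l/Q_l$ converges a.s.\ to a constant in $(0,\infty)$.
\end{lem}
\begin{IEEEproof}
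Call $(U,V)$ a \emph{limit pair} if it is a subsequential limit in law of $\gamma^{-l}(P_l,Q_l)$. Limit pairs exist and take values in $(0,\infty)^2$. If $(U,V)$ is one, then \eqref{e-low} and \eqref{e-up} show that $\gamma^{-k}(M_k(U),M_k(V))$ is one too.

We first show that, for a limit pair and $s,c>0$,
\begin{equation}\label{e-prop}
\E\,\ee^{s(U-cV)}<b\ \Longrightarrow\ |P_l|\le cQ_l\text{ eventually, a.s.}
\end{equation}
By uniform integrability, a large $l$ in the subsequence makes Lemma~\ref{l-union} applicable with $Z=s\gamma^{-l}(cQ_l-|P_l|)$ and $Y=s\gamma^{-l}(1+c)N$. So a.s., for all large $k$ and all $\tau$,
\[
\sum_{\partial\tau}|P_l(w)|+\sum_{\tau^\circ}N_v\le c\Big(\sum_{\partial\tau}Q_l(w)-\sum_{\tau^\circ}N_v\Big).
\]
Taking minima over $\tau$ proves \eqref{e-prop}. The same argument works with $P$ and $Q$ exchanged.

Let $c^*$ be the essential supremum of $\limsup P_l/Q_l$, and $c_*$ the essential infimum of $\liminf P_l/Q_l$. Taking $c$ large in \eqref{e-prop} and in its counterpart gives $0<c_*\le c^*<\infty$. Every limit pair satisfies $c_*V\le U\le c^*V$. We claim that it also satisfies
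\begin{equation}\label{e-touch}
\Prb(U=c^*V)\ge b,\qquad\Prb(U=c_*V)\ge b .
\end{equation}
If the first bound fails, choose $t>0$ with $\E[\ee^{tV};U=c^*V]<b$. Dominated convergence gives $\E\,\ee^{tV-s(c^*V-U)}<b$ for large $s$. Then \eqref{e-prop} applies with $c=c^*-t/s$, contradicting the definition of $c^*$. The second bound is symmetric.

Combining \eqref{e-touch} with Lemma~\ref{l-res}, we see that for every limit pair,
\begin{equation}\label{e-rigid}
\Prb(V<\epsilon)\le u_0\ \Longrightarrow\ \Prb(U<c^*V,\ V\le\epsilon)=0 .
\end{equation}

Suppose that $\gamma>d$. Choose $\epsilon>0$ such that $\Prb(V<\epsilon)\le u_0$ for all limit pairs. If some pair has $\Prb(U<c^*V)>0$, then $\Prb(U\le cV,\ V\le A)>0$ for some $c<c^*$ and some $A$. Choose $k$ with $A(d/\gamma)^k\le\epsilon$. With positive probability, all variable nodes above level $k$ have degree $d+1$, and all level-$k$ pairs satisfy $U\le cV$ and $V\le A$. Then the limit pair $\gamma^{-k}(M_k(U),M_k(V))$ violates \eqref{e-rigid}. So $U=c^*V$ a.s., and \eqref{e-touch} gives $c_*=c^*$.

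Suppose instead that $\gamma=d$ and $Q_l=W_l$. Then $W_l/d^l$ is at least $1$, nondecreasing, and bounded in mean, so it has a finite limit a.s. Fix a limit pair. It satisfies $V\ge1$ and hence $U\ge c_*$.

If $U>c_*$ a.s., then $\E\,\ee^{s(c-U)}<b$ for $c=c_*+1/s$ and large $s$. Apply Lemma~\ref{l-union} with $Z=s(d^{-l}P_l-c)$ and $Y=sd^{-l}N$, for a large $l$ in the subsequence. By \eqref{e-low}, a.s.\ $P_{l+k}\ge cd^lW_k$ for all large $k$. Since $d^lW_k/W_{l+k}\to1$, this contradicts the definition of $c_*$.

So $U=c_*$ with positive probability, and $V=1$ on that event. Now \eqref{e-rigid} with $\epsilon=1$ gives $c_*=c^*$.
\end{IEEEproof}

\begin{thm}\label{t-sharp}
Under Assumptions~\ref{a-deg}--\ref{a-one}, there are a constant $C>0$ and a positive function $W_*$ of the tree alone, with $\E W_*=1$, such that
\[
X_l/\gamma^l\to CW_*
\]
a.s.\ and in $n$th mean for every $n$. Only $C$ depends on the channel. Consequently,
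\[
m_l/\gamma^l\to C,\qquad\operatorname{Var}(X_l)/m_l^2\to\operatorname{Var}(W_*),
\]
and the last limit is positive if and only if $d<D$.
\end{thm}
\begin{IEEEproof}
We first show that $W_l/\gamma^l$ has a positive finite limit a.s. For $\gamma=d$, this was seen above. Let $\gamma>d$. By Lemma~\ref{l-ratio}, $W_{l+1}/W_l$ tends a.s.\ to a constant, which must be $\gamma$ by Lemma~\ref{l-tight}. So a subsequential limit in law $V$ of $W_l/\gamma^l$ has the same law as $\gamma^{-1}TV$.

We use the recursive tree construction of Aldous and Bandyopadhyay \cite{AB}. Put independent copies of $V$ on level $k$, and compute upward by $\gamma V(w)=\min_v\sum_{w'}V(w')$. The resulting laws are consistent as $k$ varies. Kolmogorov's extension theorem gives marks $V(w)$ on the whole tree, which we take independent of the channel. The marked subtrees at level $k$ are i.i.d.\ and independent of the tree above them. Thus $Q_l(w)=\gamma^lV(w)$ is admissible. By Lemma~\ref{l-ratio}, $W_l/\gamma^l$ converges a.s.\ to a positive multiple of the mark at the root.

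Let $W_*$ be the limit of $W_l/\gamma^l$, scaled to have mean one. Lemma~\ref{l-ratio}, applied to $(X_l)$ and $(W_l)$, gives the a.s.\ convergence of $X_l/\gamma^l$. Admissibility gives convergence in every mean. Finally, $\gamma W_*=M_1(W_*(\cdot))$. If $W_*$ is constant, then so is $W_1$, which forces $d=D$. Conversely, $d=D$ gives $W_*=1$.
\end{IEEEproof}

\begin{exmp}
Assumption~\ref{a-one} holds if $d\ge2$, $\rho(x)=x^K$, and $K(0.7)^{D-1}>1$. To see this, let $p$ be an interior fixed point and put $y=\lambda(p)$. Then $1-p=(1-y)^K$ and $f'(p)=K\lambda'(p)(1-p)/(1-y)$.

If $p\ge0.7$, the bounds $\lambda'(p)\ge p^{D-1}\lambda'(1)$ and $1-y\le\lambda'(1)(1-p)$ give $f'(p)\ge Kp^{D-1}>1$. If $p<0.7$, the bounds $\lambda'(p)\ge2y/p$ and $Ky/(1-y)\ge-\ln(1-p)$ give $f'(p)\ge-2(1-p)\ln(1-p)/p$. This function is decreasing and exceeds $1.03$ at $0.7$.

In particular, Theorem~\ref{t-sharp} covers every ensemble with check degree six and variable degrees from three to six, including those of Example~\ref{x-34}.
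\end{exmp}

\section{Analysis of Linear Growth}

Now let $\beta>1$. A \emph{chain} is a descending path $w_0,v_1,w_1,v_2,\dots$ all of whose variable nodes have degree two. The chains from the root form a Galton--Watson tree with offspring mean $\beta$. So the limit $W_\infty=\lim_lW_l\in\{1,2,\dots,\infty\}$ equals $1$ with positive probability. Define
\[
\varphi(t)=\beta\,\E\,\ee^{-tL},\qquad\sigma=\sup_{0<t\le1/2}\frac{-\ln\varphi(t)}t .
\]
Strict stability gives $\sigma>0$, and Jensen's inequality gives $\sigma\le\E L$. The function $\varphi$ is convex and symmetric about $1/2$, so the supremum is unchanged if taken over all $t>0$. Thus $\sigma$ is the speed of the minimum of a branching random walk, and the construction of a slow chain below follows the classical argument for that problem \cite{Big}.

\begin{thm}\label{t-lin}
Under Assumptions~\ref{a-deg}--\ref{a-thr}, if $\beta>1$, then $X_l/l\to\sigma W_\infty$ a.s.\ and $m_l/l\to\sigma\,\E W_\infty$. Both limits are taken in $(0,\infty]$.
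\end{thm}
\begin{IEEEproof}
\emph{Lower bound.} Fix $\epsilon\in(0,\sigma)$. Choose $t\in(0,\frac12]$ and $\psi$ with $\varphi(t)<\psi<\ee^{-t(\sigma-\epsilon)}$. By \eqref{e-bhat}, $z_l=\E\,\ee^{-tX_l}$ tends to zero. By \eqref{e-check},
\[
z_{l+1}\le\rho'(1)\,\E[\ee^{-tL}]\,\lambda(z_l)=(\varphi(t)+o(1))z_l ,
\]
so $z_l=O(\psi^l)$. For a chain from the root and $0\le j\le l$, put $S_j=L_{v_1}+\dots+L_{v_j}$ and $J_j=S_j+X_{l-j}(w_j)$. The expected sum of $\ee^{-tJ_j}$ over all chains of all lengths $j\le l$ is $\sum_j\varphi(t)^jz_{l-j}=O(l\psi^l)$. By Markov's inequality and Borel--Cantelli, a.s.\ for all large $l$,
\begin{equation}\label{e-chain}
J_j\ge(\sigma-\epsilon)l\quad\text{for all chains and all }j\le l .
\end{equation}
Since $J_0=X_l$, we get $\liminf X_l/l\ge\sigma$ a.s.

\emph{A slow chain.} Put $x=\sigma+\epsilon$. Cram\'er's theorem \cite[Sec.~2.2]{DZ} states that, for a sum $S_n$ of $n$ independent copies of $L$,
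\[
\lim_nn^{-1}\ln\big(\beta^n\Prb(S_n\le xn)\big)=\inf_{s\ge0}\big(sx+\ln\varphi(s)\big).
\]
The expression on the right is at least $s\epsilon$, and it tends to $\ln\beta$ as $s\to0$. So the infimum is positive. Choose $n$ and $A$ with
\[
\beta^n\,\Prb\Big(S_n\le xn,\ \max_{i\le n}|L_{v_i}|\le A\Big)>1 .
\]
Chain segments of length $n$ with these two properties form a supercritical branching process. With positive probability, then, some infinite chain from the root has $\limsup S_j/j\le x$.

The probability that no such chain exists is a fixed point of the offspring generating function of the chains. Being less than one, it equals their extinction probability. So such a chain exists a.s.\ whenever an infinite chain exists.

\emph{Upper bound.} Along this chain, \eqref{e-check} gives $J_{j-1}\le S_{j-1}+|J_j-S_{j-1}|$. That is, $J_{j-1}\le\max\{J_j,\,2S_{j-1}-J_j\}$. Since $J_l=S_l$, \eqref{e-chain} yields
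\[
X_l\le\max\Big\{S_l,\ 2\max_{j<l}S_j-(\sigma-\epsilon)l\Big\}.
\]
Hence $\limsup X_l/l\le\sigma+3\epsilon$. As $\epsilon$ is arbitrary, $X_l/l\to\sigma$ a.s.\ on the event that the root starts an infinite chain.

\emph{General trees.} Almost surely, both conclusions hold at every check node. For fixed $k$, \eqref{e-low} gives $\liminf X_l/l\ge\sigma W_k$, and so $\liminf X_l/l\ge\sigma W_\infty$. If $W_\infty<\infty$, K\"onig's lemma gives an infinite deviation with at most $W_\infty$ check nodes on each level. Its level sizes are nondecreasing, so from some level $k$ onward it consists of at most $W_\infty$ infinite chains. Then \eqref{e-up} gives $\limsup X_l/l\le\sigma W_\infty$.

\emph{The mean.} By \eqref{e-bhat}, the mean of the negative part of $X_l$ tends to zero. If $\E W_\infty=\infty$, Fatou's lemma finishes the proof. Otherwise, recall that given the tree, $|X_l|$ is at most a sum of $lW_\infty$ copies of $N$. So $X_l/l$ has a bounded second moment on $\{W_\infty\le A\}$. On the complement, its absolute first moment is at most $\E N\cdot\E[W_\infty;W_\infty>A]$. Thus $X_l/l$ is uniformly integrable.
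\end{IEEEproof}

\begin{exmp}
On the AWGN channel, $\E\,\ee^{-tL}=\ee^{-mt(1-t)}$, where $m=4RE_{\mathrm b}/N_0$ and $R$ is the code rate. The supremum is attained at $t=\sqrt{(\ln\beta)/m}<\frac12$, and
\[
\sigma=m-2\sqrt{m\ln\beta}.
\]
Take $\lambda(x)=(x+x^2)/2$ and $\rho(x)=x^5$, so that $\beta=2.5$. Here $1-f(x)=(1-x)^5(1+x/2)^5<1-x$ on $(0,1)$, so $\Fix=\{0,1\}$. Since $W_\infty=M_1(W_\infty(\cdot))$, the probability that $W_\infty$ is finite is a positive fixed point, and hence equals one. The tail $G(s)=\Prb(W_\infty>s)$ satisfies $G(2s)\le(2G(s))^5$, so $\E W_\infty<\infty$. The mean LLR therefore grows only linearly, although half of the edges meet variable nodes of degree three.
\end{exmp}

\section{Conclusion}

Under Assumptions~\ref{a-deg}--\ref{a-thr}, the single rate $d_{\mathrm v}-1$ of the variable-regular case is replaced by a finite set of rates determined by the degree distributions. The largest of them governs the mean LLR. The smallest is the one to compare with the spectral radius in the linear model of a TS.

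Outside the cases covered by Theorems~\ref{t-sharp} and~\ref{t-lin}, we have found the exponential rates but not the subexponential factors. Our results also leave open how these rates are affected by the cycles of a finite Tanner graph.

\end{document}
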